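# A Sharp Noise Threshold for Converting Kernel Rényi Privacy into Rényi Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Rényi differential privacy compares the outputs of a mechanism through their covariance operators. We determine how much Gaussian noise must be added to such a mechanism before it carries any Rényi guarantee. For the RBF kernel of bandwidth $h$ and orders $1<\beta\le\alpha$, the critical standard deviation for passing from kernel privacy of order $\alpha$ to Rényi privacy of order $\beta$ is $h/2$ times the norm of the integral operator $1/(\pi(1-xy))$ on $L^2(-r,r)$, where $r^2=\tan\frac{\pi}{2\alpha}/\tan\frac{\pi}{2\beta}$. Above this level we prove an explicit guarantee in every dimension. Below it, a mechanism with an arbitrarily small kernel budget can have an infinite Rényi budget.

## 1 Introduction

Rényi differential privacy, or RDP (Mironov, 2017), requires the outputs on adjacent databases to be close in Rényi divergence. This divergence is hard to estimate from samples, and several auditing methods use restricted function classes or kernels instead (Kong et al., 2023; Ribero et al., 2026). Building on Bach (2022), Domingo-Enrich and Mroueh (2022) introduced the *kernel Rényi divergence* (KRD) and the corresponding notion of privacy (KRDP). RDP implies KRDP, so a violation of KRDP refutes RDP. We study the opposite direction: what is guaranteed when KRDP holds?

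The closest earlier result is Proposition 3 of Domingo-Enrich and Mroueh (2022), which extends Section 4.1 of Bach (2022). It bounds the KRD from below by the Rényi divergence between smoothed distributions. For the RBF kernel of bandwidth $h$ on $\mathbb R^d$, the smoothing adds Gaussian noise of standard deviation $h/2$. The proof applies the data processing inequality to a quantum measurement, and no measurement produces less noise.

The other converse statements that we know restrict the distributions, either to Lipschitz densities (Bach, 2022, Prop. 5) or, for kernel Stein discrepancies, to parametric families (Wirth et al., 2026). Optimal conversions are known between classical notions of privacy (e.g. Riess et al., 2026), but we know of none from a kernel notion.

Our contributions are the following.

- We show that the noise level $h/2$ can be lowered to an explicit value $\sigma_*(\alpha,\beta)$ if the order is allowed to drop from $\alpha$ to $\beta$ (Section 3.1). In particular, any positive amount of noise turns KRDP into RDP of some order.
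- We construct a mechanism showing that $\sigma_*(\alpha,\beta)$ is the exact threshold, for all orders and in every dimension (Section 3.2). At equal orders, $h/2$ cannot be lowered even if an arbitrary finite loss in the budget is accepted.
- We deduce sharp statements about postprocessing and $(\varepsilon,\delta)$-DP, and give a negative answer to the question of data processing for the regularized KRD (Section 4).

The proofs draw on classical analysis. Complex interpolation was applied to the quantum Rényi divergence by Beigi (2013). We use it with three norms on the boundary, in the manner of Coifman et al. (1982). The counterexample is a quantitative relative of Hardy's uncertainty principle (Hardy, 1933), and it uses subharmonicity much as sharp conjugate function inequalities do (Pichorides, 1972). The operator that links the two halves is a truncated Hilbert transform, of the kind studied by Katsevich (2010).

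## 2 Framework

Let $k(x,y)=\exp(-\|x-y\|^2/2h^2)$ on $\mathbb R^d$, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\varphi$. A finite measure $q$ has covariance operator $\Sigma_q=\int\varphi(x)\varphi(x)^*\,dq(x)$, so that $\langle f,\Sigma_qf\rangle=\int|f|^2dq$. We write $\gamma_\sigma$ for $N(0,\sigma^2\mathrm{Id})$ and its density, $\|\cdot\|_\alpha$ for the Schatten norm, and $D_\beta(p\|q)$ for the classical Rényi divergence. The orders $\alpha,\beta$ lie in $(1,\infty)$, and throughout
$$s=1-1/\alpha,\qquad t=1-1/\beta .$$

**The kernel Rényi divergence.** For $\lambda>0$, the regularized KRD is
$$D_{\alpha,\lambda}(\Sigma_p\|\Sigma_q)=\frac1s\log\big\|(\Sigma_q+\lambda)^{-s/2}\,\Sigma_p\,(\Sigma_q+\lambda)^{-s/2}\big\|_\alpha. \tag{1}$$
At $\lambda=0$ this formula has its usual infinite-dimensional meaning (Jenčová, 2018):
$$D_\alpha(\Sigma_p\|\Sigma_q)=\frac1s\log\|T\|_\alpha\quad\text{if}\quad \Sigma_p=\Sigma_q^{s/2}\,T\,\Sigma_q^{s/2}, \tag{2}$$
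where $T\ge0$ is bounded and vanishes on $\ker\Sigma_q$. The value is $+\infty$ if there is no such $T$. For every continuous kernel with unit diagonal,
$$D_{\alpha,\lambda}(\Sigma_p\|\Sigma_q)\le D_\alpha(\Sigma_p\|\Sigma_q)\le D_\alpha(p\|q)$$
(Domingo-Enrich and Mroueh, 2022, Prop. 2).

**The conversion function.** A mechanism is $(k,\alpha,\varepsilon)$-KRDP if $D_\alpha(\Sigma_p\|\Sigma_q)\le\varepsilon$ whenever $p,q$ are its output laws on adjacent databases. It is $(\beta,\varepsilon)$-RDP if $D_\beta(p\|q)\le\varepsilon$ for all such pairs. Adjacency is symmetric. The best RDP budget that can be promised after adding independent noise $\gamma_\sigma$ to a $(k,\alpha,\varepsilon)$-KRDP mechanism is therefore
$$\mathcal E_{\alpha,\beta,\sigma}(\varepsilon)=\sup\big\{D_\beta(p*\gamma_\sigma\|q*\gamma_\sigma):\ D_\alpha(\Sigma_p\|\Sigma_q)\le\varepsilon,\ D_\alpha(\Sigma_q\|\Sigma_p)\le\varepsilon\big\}.$$

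**The critical noise level.** For $0<r\le1$, let $\mu(r)$ be the norm on $L^2(-r,r)$ of the operator
$$(K_ru)(x)=\frac1\pi\int_{-r}^r\frac{u(y)}{1-xy}\,dy .$$

**Definition 1** (Critical noise level). *For $\beta\le\alpha$, set*
$$\sigma_*(\alpha,\beta)=\frac h2\,\mu(r),\qquad r=\sqrt{\frac{\tan(\pi/(2\alpha))}{\tan(\pi/(2\beta))}}. \tag{3}$$
*For $\beta>\alpha$, set $\sigma_*(\alpha,\beta)=+\infty$.*

The next proposition is proven in Appendix A.

**Proposition 1** (Size of the critical level). *The function $\beta\mapsto\sigma_*(\alpha,\beta)$ is a continuous increasing bijection from $(1,\alpha]$ onto $(0,h/2]$, and*
$$\frac h\pi\,r\le\sigma_*(\alpha,\beta)\le\frac h\pi\arcsin r .$$

For example, $\sigma_*(12,2)$ lies between $0.115h$ and $0.119h$, and $\sigma_*(\alpha,2)\sim h/\sqrt{2\pi\alpha}$ as $\alpha\to\infty$.

## 3 Converting kernel Rényi privacy into Rényi differential privacy

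The smoothing used by Bach (2022) and by Domingo-Enrich and Mroueh (2022) has transition density $\langle\varphi(x),\Sigma^{-1/2}\varphi(y)\rangle^2$, where $\Sigma$ is the covariance operator of the uniform measure on a compact domain. With Lebesgue measure on $\mathbb R^d$, this density is $\gamma_{h/2}(x-y)$ and their inequality becomes
$$D_\alpha(p*\gamma_{h/2}\|q*\gamma_{h/2})\le D_\alpha(\Sigma_p\|\Sigma_q). \tag{4}$$
This section determines how far the noise in (4) can be reduced. The proofs, including one of (4), are in Appendix B.

### 3.1 Noise above the critical level

**Theorem 1** (Conversion with less noise). *Let $1<\beta<\alpha$, write $\sigma_*=\sigma_*(\alpha,\beta)$, and suppose that $\sigma_*<\sigma\le h/2$. For all probability measures $p,q$ on $\mathbb R^d$,*
$$D_\beta(p*\gamma_\sigma\|q*\gamma_\sigma)\le\frac{\beta(\alpha-1)}{\alpha(\beta-1)}\,D_\alpha(\Sigma_p\|\Sigma_q)+\frac d{\beta-1}\log\frac{h^3}{4\sigma(\sigma^2-\sigma_*^2)}. \tag{5}$$

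For $\sigma<h/2$, the smoothing in (5) does not come from any measurement. Indeed, if a measurement sent each state $\varphi(x)$ to the law $N(x,\sigma^2\mathrm{Id})$, the Cauchy–Schwarz inequality would give
$$k(x,x')\le\int\sqrt{\gamma_\sigma(y-x)\gamma_\sigma(y-x')}\,dy=e^{-\|x-x'\|^2/8\sigma^2},$$
which forces $\sigma\ge h/2$. Our proof instead tests the covariance operators against an analytic family of complex Gaussians, built from the top eigenfunction of $K_r$.

### 3.2 Noise below the critical level

A *slab* is a set of the form $\{x\in\mathbb R^d:|x_1-c|\le h\}$.

**Theorem 2** (No conversion below the critical level). *For every $d\ge1$, $\alpha>1$ and $\varepsilon>0$, there are probability measures $p,q$ on $\mathbb R^d$ with $D_\alpha(\Sigma_p\|\Sigma_q)\le\varepsilon$ and $D_\alpha(\Sigma_q\|\Sigma_p)\le\varepsilon$ such that, simultaneously for all $\beta>1$ and $0<\sigma<\sigma_*(\alpha,\beta)$,*
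$$\sup_{S\text{ a slab}}\ \frac{(p*\gamma_\sigma)(S)}{(q*\gamma_\sigma)(S)^{1-1/\beta}}=+\infty. \tag{6}$$
*In particular, $D_\beta(p*\gamma_\sigma\|q*\gamma_\sigma)=+\infty$.*

The construction exploits the fact that the functions in $\mathcal H$ are entire. Mass that $q$ places far from a point constrains their values at that point, and so hides an extra atom of $p$ from the KRD. Noise below the critical level carries too little of the distant mass back to hide the atom from an observer.

The two theorems combine into a dichotomy.

**Corollary 1** (Sharp threshold). *Fix $d,h,\alpha,\beta$ and $\sigma>0$.*

1. *If $\sigma>\sigma_*(\alpha,\beta)$, then $\mathcal E_{\alpha,\beta,\sigma}(\varepsilon)$ is finite for every $\varepsilon$, and it tends to $0$ as $\varepsilon\to0$.*
2. *If $\sigma<\sigma_*(\alpha,\beta)$, then $\mathcal E_{\alpha,\beta,\sigma}(\varepsilon)=+\infty$ for every $\varepsilon>0$.*

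## 4 Consequences for postprocessing and approximate privacy

The proofs for this section are in Appendix C.

**Postprocessing.** Theorems 1 and 2 of Domingo-Enrich and Mroueh (2022) preserve KRDP under maps that satisfy a factorization condition on the kernels. The level $\sigma_*$ is the amount of noise needed to allow arbitrary maps.

**Corollary 2** (Postprocessing after noise). *Let $G\sim\gamma_\sigma$ be independent of the mechanism $\mathcal M$.*

1. *Suppose that $\sigma>\sigma_*(\alpha,\beta)$ and $\mathcal M$ is $(k,\alpha,\varepsilon)$-KRDP. Then $g(\mathcal M+G)$ is $(k',\beta,\mathcal E_{\alpha,\beta,\sigma}(\varepsilon))$-KRDP for every randomized map $g$ and every continuous kernel $k'$ with unit diagonal.*
2. *Suppose that $\sigma<\sigma_*(\alpha,\beta)$. Let $g(x)=\mathbf 1\{|x_1|\le h\}$, and let $k'$ be a kernel on $\{0,1\}$ with unit diagonal and $|k'(0,1)|<1$. For all $\varepsilon,\varepsilon'>0$, there is a $(k,\alpha,\varepsilon)$-KRDP mechanism $\mathcal M$ such that $g(\mathcal M+G)$ is not $(k',\beta,\varepsilon')$-KRDP.*

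**Approximate differential privacy.** The threshold also gives the exact coefficient of $\log(1/\delta)$ in the resulting $(\varepsilon,\delta)$ guarantee.

**Corollary 3** (Conversion to approximate DP). *Let $0<\sigma<h/2$, and define $\beta_*\in(1,\alpha)$ by $\sigma_*(\alpha,\beta_*)=\sigma$. If $1<\beta<\beta_*$, every $(k,\alpha,\varepsilon)$-KRDP mechanism followed by noise $\gamma_\sigma$ is*
$$\Big(\frac{\log(1/\delta)}{\beta-1}+c,\ \delta\Big)\text{-DP for all }\delta\in(0,1),$$
*with $c=\mathcal E_{\alpha,\beta,\sigma}(\varepsilon)$. If $\beta>\beta_*$, the noised pair of Theorem 2 satisfies this for no finite $c$.*

**The regularized divergence.** Theorem 2 applies to every $D_{\alpha,\lambda}$, since regularization lowers the divergence. Theorem 1, in contrast, needs $\lambda=0$. The elementary example that shows this also settles the problem left open in Section 3.1 of Domingo-Enrich and Mroueh (2022): their postprocessing inequality does not extend to $\lambda>0$.

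**Proposition 2** (Failure under regularization). *Let $d=1$ and $\lambda>0$. Let $p$ and $q$ be uniform on $[L^2,L^2+L]$ and $[0,L]$, and let $g(x)=L^{-3/2}x$ with $L>1$. Then $k(x,x')/k(g(x),g(x'))$ is a positive definite kernel. As $L\to\infty$:*

1. *$D_{\alpha,\lambda}(\Sigma_p\|\Sigma_q)$ and $D_{\alpha,\lambda}(\Sigma_q\|\Sigma_p)$ tend to $-\infty$;*
2. *for each fixed $\sigma$, the total variation distance between $p*\gamma_\sigma$ and $q*\gamma_\sigma$ tends to $1$;*
3. *$\liminf D_{\alpha,\lambda}(\Sigma_{g_\#p}\|\Sigma_{g_\#q})\ge\log(1/\lambda)$.*

## 5 Conclusion

For the RBF kernel, KRDP of order $\alpha$ certifies RDP of order $\beta$ after Gaussian noise above $\sigma_*(\alpha,\beta)$, and certifies no finite budget at that order below it. We leave open the endpoint $\sigma=\sigma_*(\alpha,\beta)$ for $\beta<\alpha$. We also do not claim that the right-hand side of (5) is optimal. In particular, it would be useful to know the least noise that gives a guarantee independent of the dimension.

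## A Proofs of Section 2

***Proof of Proposition 1.*** After rescaling, $K_r$ acts on $L^2(-1,1)$ with kernel $\frac r\pi\sum_{n\ge0}r^{2n}x^ny^n$. Each summand is a positive operator. Hence $K_r\ge0$, the function $\mu$ is continuous on $(0,1)$, and $\mu(r)/r$ is nondecreasing. The term $n=0$ gives $\mu(r)\ge2r/\pi$.

The substitution $x=\tanh v$ makes $K_r$ unitarily equivalent to convolution with the probability density $1/(\pi\cosh v)$, restricted to $(-\ell,\ell)$ with $\tanh\ell=r$. By the Schur test,
$$\mu(r)\le\int_{-\ell}^{\ell}\frac{dv}{\pi\cosh v}=\frac2\pi\arcsin r .$$
The Rayleigh quotient of the constant function on $(-\ell,\ell)$ tends to $1$ as $\ell\to\infty$, so $\mu(r)\to\mu(1)=1$ as $r\to1$. Finally, $r$ increases continuously from $0$ to $1$ as $\beta$ runs over $(1,\alpha]$. ∎

## B Proofs of Section 3

By scaling we take $h=1$. We complexify $\mathcal H$ where needed.

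### B.1 Preliminaries

**The RKHS.** With $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, we have
$$\|f\|^2=(2\pi)^{-d}\int\frac{|\hat f|^2}{\hat k},\qquad\hat k(\xi)=(2\pi)^{d/2}e^{-\|\xi\|^2/2}. \tag{7}$$
We identify $\mathbb R$ with the first coordinate axis. By Fourier inversion and Cauchy–Schwarz, the restriction of $f\in\mathcal H$ to this axis extends to an entire function with
$$|f(z)|\le\|f\|\,e^{(\operatorname{Im}z)^2}. \tag{8}$$

For $\operatorname{Re}w>0$, let $g_{w,y}(x)=e^{-w\|x-y\|^2}$. Then
$$\frac{|\hat g_{w,y}(\xi)|^2}{\hat k(\xi)}=(\pi/2)^{d/2}|w|^{-d}\,e^{-(\operatorname{Re}(1/w)-1)\|\xi\|^2/2}.$$
Thus $g_{w,y}\in\mathcal H$ when $\operatorname{Re}(1/w)>1$. In that case, Plancherel's theorem in the variable $y$ gives, for every $f\in\mathcal H$,
$$\int|\langle f,g_{w,y}\rangle|^2dy=(2\pi)^{-d}\int\frac{|\hat f|^2|\hat g_{w,0}|^2}{\hat k^2}\le(\pi/2)^{d/2}|w|^{-d}\|f\|^2. \tag{9}$$

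**Harmonic measure.** Let $\beta\le\alpha$ and take $r$ as in (3). Set $b=(\tan\frac\pi{2\alpha}\tan\frac\pi{2\beta})^{1/2}$ and $z_0=ib$. The harmonic measure of the upper half-plane $\mathbb C_+$ at $z_0$ is $d\omega(\tau)=\frac{b\,d\tau}{\pi(\tau^2+b^2)}$. Up to endpoints, divide the real line into
$$A=\{|\tau|>1/r\},\qquad B=\{|\tau|<r\},\qquad C=\{r<|\tau|<1/r\}.$$
Since $rb=\tan\frac\pi{2\alpha}$ and $b/r=\tan\frac\pi{2\beta}$,
$$\omega(A)=1/\alpha,\qquad\omega(B)=t,\qquad\omega(B\cup C)=s,\qquad\omega(A\cup C)=1/\beta. \tag{10}$$

Suppose that $\Phi$ is bounded and analytic on $\mathbb C_+$, takes values in a Hilbert space, and is continuous up to all but finitely many real points. Jensen's inequality for the bounded analytic function $\langle\Phi(z_0),\Phi(\cdot)\rangle$ gives
$$\log\|\Phi(z_0)\|\le\int\log\|\Phi(\tau)\|\,d\omega(\tau). \tag{11}$$

**The top eigenfunction.** Now let $\beta<\alpha$, so that $r<1$, and write $\mu=\mu(r)=2\sigma_*<1$. The operator $K_r$ is compact and positive, and its kernel is pointwise positive. A maximizer of the Rayleigh quotient can therefore be replaced by its absolute value and then symmetrized. This gives an even $u\ge0$ with $K_ru=\mu u$ and $\int u^2=1$. The eigenvalue equation shows that $u$ is strictly positive and real analytic on $[-r,r]$. Define
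$$U(z)=\frac1{\pi\mu}\int_{-r}^r\frac{u(y)}{1-zy}\,dy,\qquad V(z)=\frac1{\pi\mu}\int_{-r}^r\frac{u(y)}{z-y}\,dy,$$
so that $zU(z)=V(1/z)$ and $zV(z)=U(1/z)$. We record three facts.

**(F1)** Since $u$ is even, $U(z)=\frac1{\pi\mu}\int\frac{u(y)}{1-z^2y^2}dy$. Hence $U$ is positive on the imaginary axis. On $(-1/r,1/r)$ it is positive, even and increasing in $|\tau|$. On $B$ it equals $u$.

**(F2)** The function $V$ is analytic off $[-r,r]$, real on the rest of $\mathbb R$, and vanishes at infinity. By the Poisson formula, $\operatorname{Im}V(z)$ has the sign opposite to $\operatorname{Im}z$, and $|\operatorname{Im}V|\le\|u\|_\infty/\mu$. By the Plemelj formulas, $V$ has continuous one-sided boundary values on $B$, with $\operatorname{Im}V(\tau\pm i0)=\mp u(\tau)/\mu$. Since $u(\pm r)>0$, we have $|V(z)|\asymp\log(1/|z\mp r|)$ near $\pm r$.

**(F3)** Consequently, the boundary values from $\mathbb C_+$ satisfy
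$$\operatorname{Im}V=-U/\mu\ \text{ on }B,\qquad V(\tau)=u(1/\tau)/\tau\ \text{ and }\ \operatorname{Im}U=V/\mu\ \text{ on }A.$$
Both $U$ and $V$ are real on $C$.

### B.2 Results and proofs for noise above the critical level

**Lemma 1** (Interpolation). *Let $\beta\le\alpha$, $\sigma>0$ and $0<c\le1$. Let $a$ be bounded and analytic on $\mathbb C_+$ and continuous up to all but finitely many real points. Suppose that*
$$\operatorname{Re}a\ge c\ \text{ on }\mathbb C_+,\qquad\inf_A\operatorname{Re}\frac1a>1,\qquad\operatorname{Re}a(z_0)\le\frac1{4\sigma^2}\le\inf_B\operatorname{Re}a .$$
*Then for all probability measures $p,q$,*
$$D_\beta(p*\gamma_\sigma\|q*\gamma_\sigma)\le\frac st\,D_\alpha(\Sigma_p\|\Sigma_q)+\frac d{\beta-1}\log\frac1{2\sigma c}.$$

*Proof.* We may assume that the KRD is finite. Let $T$ be as in (2). Complex powers of a positive operator are taken to be zero on its kernel. They are analytic when the exponent has positive real part, and strongly continuous up to the imaginary axis, where they are contractions.

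Let $\theta(z)=\frac1{i\pi}\log\frac{1+rz}{1-rz}$. Its real part lies in $(0,1)$ on $\mathbb C_+$, equals $1$ on $A$, and equals $0$ on $B\cup C$. Also $\theta(z_0)=1/\alpha$. The operators
$$O_z=T^{\alpha\theta(z)/2}\,\Sigma_q^{(1-\theta(z))/2}$$
are uniformly bounded, and for $f\in\mathcal H$ they satisfy
$$\|O_{z_0}f\|^2=\int|f|^2dp,\qquad\|O_\tau f\|^2\le\int|f|^2dq\ \ (\tau\in B\cup C),\qquad\|O_\tau\|_2^2\le\operatorname{tr}T^\alpha\ \ (\tau\in A). \tag{12}$$

Fix $y\in\mathbb R^d$ and define
$$\Lambda_\tau(y)=\begin{cases}\|O_\tau\,g_{a(\tau),y}\|^2,&\tau\in A,\\[2pt] \int|g_{a(\tau),y}|^2dq,&\tau\in B\cup C.\end{cases}$$
We claim that
$$\log\int|g_{a(z_0),y}|^2dp\le\int\log\Lambda_\tau(y)\,d\omega(\tau). \tag{13}$$

The functions $g_{a(z),y}$ need not belong to $\mathcal H$, so we truncate. Let $g^N_{w,y}$ have Fourier transform $\hat g_{w,y}\mathbf 1_{\|\xi\|\le N}$. The range of $a$ lies in a compact subset of $\{\operatorname{Re}w>0\}$. Hence $z\mapsto g^N_{a(z),y}$ is bounded and analytic with values in $\mathcal H$. Apply (11) to $\Phi(z)=O_zg^N_{a(z),y}$ and use (12). This gives (13) with $g^N$ in place of $g$ on both sides.

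As $N\to\infty$, we have $g^N_{a(z),y}\to g_{a(z),y}$ uniformly on $\mathbb R^d$ and uniformly in $z$. For $\tau\in A$ the convergence also holds in $\mathcal H$, with uniformly bounded norms. The integrands are thus uniformly bounded above, and the reverse Fatou lemma proves (13).

Let $P(y)=\int e^{-\|x-y\|^2/2\sigma^2}dp(x)$, and define $Q(y)$ from $q$ in the same way. The assumptions on $a$ give $P(y)\le\int|g_{a(z_0),y}|^2dp$, and $\Lambda_\tau(y)\le Q(y)$ for $\tau\in B$. Multiply (13) by $\beta$ and use $\beta\omega(B)=\beta-1$ to obtain
$$P(y)^\beta Q(y)^{1-\beta}\le\exp\Big(\beta\int_{A\cup C}\log\Lambda_\tau(y)\,d\omega(\tau)\Big). \tag{14}$$

Put $I_\tau=(\pi/2)^{d/2}c^{-d}\operatorname{tr}T^\alpha$ on $A$ and $I_\tau=(\pi/2)^{d/2}c^{-d}$ on $C$. Then $\int\Lambda_\tau(y)\,dy\le I_\tau$. On $A$, this follows by summing (9) over the vectors $f=O_\tau^*e_j$, for an orthonormal basis $(e_j)$, and using (12). On $C$, the integral equals $(\pi/(2\operatorname{Re}a(\tau)))^{d/2}$, and $c\le1$.

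By (10), $\beta\omega$ is a probability measure on $A\cup C$. Jensen's inequality bounds the right-hand side of (14) by
$$\exp\Big(\beta\int_{A\cup C}\log I_\tau\,d\omega\Big)\cdot\beta\int_{A\cup C}\frac{\Lambda_\tau(y)}{I_\tau}\,d\omega .$$
Integrating over $y$ gives
$$\int P^\beta Q^{1-\beta}dy\le(\pi/2)^{d/2}c^{-d}(\operatorname{tr}T^\alpha)^{\beta/\alpha}.$$
The densities of $p*\gamma_\sigma$ and $q*\gamma_\sigma$ are $P$ and $Q$ divided by $(2\pi\sigma^2)^{d/2}$. Therefore
$$e^{(\beta-1)D_\beta(p*\gamma_\sigma\|q*\gamma_\sigma)}\le(2\sigma c)^{-d}\,e^{\beta sD_\alpha(\Sigma_p\|\Sigma_q)},$$
which is the assertion. ∎

***Proof of (4).*** Take $\beta=\alpha$, $\sigma>1/2$ and the constant function $a=c=1/(4\sigma^2)$. The additive term in Lemma 1 is $\frac d{\alpha-1}\log(2\sigma)$. Let $\sigma\downarrow1/2$ and apply Fatou's lemma. ∎

**Lemma 2** (The extremal exponent). *Let $\beta<\alpha$. The function $a_0=iV/(\mu U)$ is analytic on $\mathbb C_+$ and continuous up to $\mathbb R\setminus\{\pm r\}$. It satisfies*
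$$\operatorname{Re}a_0\ge0\ \text{ on }\mathbb C_+,\qquad\operatorname{Re}\frac1{a_0}=1\ \text{ on }A,\qquad\operatorname{Re}a_0=\mu^{-2}\ \text{ on }B,\qquad a_0(z_0)\in(0,\mu^{-2}].$$

*Proof.* For $z\in\mathbb C_+$ we have $\operatorname{Im}(zU(z))=\operatorname{Im}V(1/z)>0$, so $U$ has no zeros there. On the boundary, $U>0$ on $(-1/r,1/r)$, $\operatorname{Im}U\ne0$ on $A$, and $|U|\to\infty$ at $\pm1/r$. As $z\to\infty$ in $\mathbb C_+$,
$$a_0(z)=\frac{iU(1/z)}{\mu V(1/z)}\longrightarrow1,$$
because $V(0-i0)=iu(0)/\mu$ by (F2) and the evenness of $u$. Thus $a_0$ is continuous on the closed half-plane, including infinity, except at $\pm r$, where it grows logarithmically.

By (F3), the boundary values are as follows:

- on $B$, $\operatorname{Re}a_0=-\operatorname{Im}V/(\mu U)=\mu^{-2}$;
- on $C$, $\operatorname{Re}a_0=0$;
- on $A$, $\operatorname{Re}(1/a_0)=\mu\operatorname{Im}U/V=1$, and hence $0<\operatorname{Re}a_0\le1$.

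All boundary values of $\operatorname{Re}a_0$ therefore lie in $[0,\mu^{-2}]$. The maximum principle gives the same bounds on $\mathbb C_+$. To handle the logarithmic singularities, add or subtract an arbitrarily small multiple of the positive harmonic function $\sum_\pm\operatorname{Re}\big[((z\pm r)/i)^{-1/2}\big]$.

Finally, $a_0(ib)=U(-i/b)/(\mu b\,U(ib))$ is real and positive by (F1). ∎

***Proof of Theorem 1.*** We have $\mu^2<4\sigma^2\le1$. By continuity, there is $\eta>0$ with
$$\eta+\frac1{\mu^{-2}+\eta}=4\sigma^2,$$
and it satisfies $4\sigma^2-\mu^2\le\eta\le1$. Consider the real Möbius map
$$\psi(w)=\Big(\eta+\frac1{w+\eta}\Big)^{-1}.$$
It is increasing on $[0,\infty]$, and
$$\psi(0)\ge\eta/2,\qquad\psi(1)<1,\qquad\psi(\mu^{-2})=\frac1{4\sigma^2},\qquad\psi(\infty)=1/\eta .$$

For $0\le x<x'\le\infty$, let $\Delta[x,x']$ be the closed disk with diameter $[x,x']$, read as $\{\operatorname{Re}w\ge x\}\cup\{\infty\}$ when $x'=\infty$. The map $\psi$ sends $\Delta[x,x']$ onto $\Delta[\psi(x),\psi(x')]$. By Lemma 2, the values of $a_0$ lie in $\Delta[0,\infty]$ on $\mathbb C_+$, in $\Delta[0,1]$ on $A$, and in $\Delta[\mu^{-2},\infty]$ on $B$.

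It follows that $a=\psi\circ a_0$ is bounded and satisfies

- $\operatorname{Re}a\ge\eta/2\ge2(\sigma^2-\sigma_*^2)$ on $\mathbb C_+$;
- $\operatorname{Re}(1/a)\ge1/\psi(1)>1$ on $A$;
- $a(z_0)\le1/(4\sigma^2)\le\inf_B\operatorname{Re}a$.

Lemma 1 with $c=2(\sigma^2-\sigma_*^2)$ gives (5). ∎

### B.3 Results and proofs for noise below the critical level

For a finite measure $q$, consider the leverage score in its variational form (see Pauwels et al., 2018),
$$L_\lambda(q,x)=\langle\varphi(x),(\Sigma_q+\lambda)^{-1}\varphi(x)\rangle=\sup_{f\ne0}\frac{|f(x)|^2}{\int|f|^2dq+\lambda\|f\|^2},$$
and define
$$J(q,x)=\frac{\sin\pi s}\pi\int_0^\infty\lambda^{-s}L_\lambda(q,x)\,d\lambda. \tag{15}$$
By the spectral theorem, $J(q,x)$ is finite exactly when $\varphi(x)$ lies in the range of $\Sigma_q^{s/2}$, and then $J(q,x)=\|\Sigma_q^{-s/2}\varphi(x)\|^2$. The quantity $J$ is nonincreasing in $q$, homogeneous of degree $-s$ in $q$, and invariant under joint translations of $q$ and $x$. It is at least $1$ for probability measures.

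Let $S_0=\{|x_1|\le1\}$.

**Lemma 3** (Hiding an atom). *If $0<\sigma<\sigma_*(\alpha,\beta)$, then*
$$\inf_q\ J(q,0)\,\big[(q*\gamma_\sigma)(S_0)\big]^t=0,$$
*where the infimum is over probability measures.*

*Proof.* Suppose first that $\beta>\alpha$. Take $q=m\delta_0+(1-m)\delta_x$, with $x$ so far along the first axis that $(q*\gamma_\sigma)(S_0)\le2m$. Then $J(q,0)\le m^{-s}$, and the product tends to $0$ with $m$ because $t>s$.

If $\beta=\alpha$, Proposition 1 lets us decrease $\beta$ slightly while keeping $\sigma<\sigma_*$, and this can only increase the product. So assume from now on that $\beta<\alpha$.

*Step 1: the measure.* On $(-1/r,1/r)$, set
$$X(\tau)=\sqrt{\tau^2+b^2}\,U(\tau),\qquad R=X(r),\qquad W(\tau)=\frac{(R^2-X(\tau)^2)_+}{2\sigma^2}.$$
By (F1), $X<R$ on $B$ and $X>R$ on $C$. Since $\int_BX^2d\omega=\frac b\pi\int u^2=\frac b\pi$, we have
$$\int_{B\cup C}W\,d\omega=\frac{tR^2-b/\pi}{2\sigma^2}. \tag{16}$$
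For $n\ge1$, let $m=e^{-n^2R^2/2\sigma^2}$, and define a measure $\nu_n$ on the first axis by
$$\nu_n=m\delta_0+\int_{B\cup C}\frac{\delta_{nX(\tau)}+\delta_{-nX(\tau)}}2\,e^{-n^2W(\tau)}\,d\omega(\tau).$$
Its mass lies between $\omega(C)>0$ and $2$. Normalizing it changes the product by a bounded factor, so it suffices to show that the product tends to $0$ for $\nu_n$.

*Step 2: little mass reaches the slab.* Let $v=\min(nX(\tau),nR)$, so that $e^{-n^2W(\tau)}=me^{v^2/2\sigma^2}$. Noise $\gamma_\sigma$ moves either of the points $\pm nX(\tau)$ into $S_0$ with probability at most
$$e^{-(v-1)_+^2/2\sigma^2}\le e^{-(v^2-2nR)/2\sigma^2}.$$
Hence
$$(\nu_n*\gamma_\sigma)(S_0)\le2m\,e^{nR/\sigma^2}. \tag{17}$$

*Step 3: the measure controls the value at the origin.* For $z\in\mathbb C_+$, let $Z(z)$ be either square root of $(z^2+b^2)U(z)^2$. Given $f\in\mathcal H$, put
$$\Phi(z)=f(nZ(z))\,f(-nZ(z)).$$
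An even entire function of $Z$ is an entire function of $Z^2$. So $\Phi$ is single-valued and analytic, and $\Phi(z_0)=f(0)^2$.

We check that $|\operatorname{Im}Z|$ is bounded. Away from $\pm1/r$, the function $Z$ is itself bounded, because $U$ and $zU(z)=V(1/z)$ are. Near these two points, $Z$ equals $(1+b^2/z^2)^{1/2}V(1/z)$ up to sign. The first factor is a real constant plus $O(|z\mp1/r|)$. By (F2), the second has logarithmic size and bounded imaginary part. Thus $|\operatorname{Im}Z|$ is bounded, and (8) shows that $\Phi$ is bounded.

We now apply (11) to $\Phi$. By (F3),
$$\int_A(\operatorname{Im}Z)^2d\omega=\frac b{\pi\mu^2}\int_A\frac{u(1/\tau)^2}{\tau^2}\,d\tau=\frac b{\pi\mu^2},$$
so (8) gives
$$\int_A\log|\Phi|\,d\omega\le(1-s)\log\|f\|^2+\frac{2bn^2}{\pi\mu^2}.$$
On $B\cup C$ we have $|\Phi|\le\frac12(|f(nX)|^2+|f(-nX)|^2)$. By concavity of the logarithm,
$$\int_{B\cup C}\log|\Phi|\,d\omega\le s\log\Big(\frac1s\int|f|^2d\nu_n\Big)+n^2\int_{B\cup C}W\,d\omega .$$
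Adding these bounds and using (16), we obtain
$$|f(0)|^2\le\Gamma_n\,\|f\|^{2(1-s)}\Big(\int|f|^2d\nu_n\Big)^s, \tag{18}$$
where
$$\Gamma_n=s^{-s}m^{-t}e^{-\kappa n^2},\qquad\kappa=\frac b\pi\Big(\frac1{2\sigma^2}-\frac2{\mu^2}\Big).$$
The assumption $\sigma<\sigma_*=\mu/2$ says exactly that $\kappa>0$.

*Step 4: conclusion.* Since $x^sy^{1-s}\le x+y$ for $x,y\ge0$, inequality (18) gives $L_\lambda(\nu_n,0)\le\Gamma_n\lambda^{s-1}$. The atom at the origin gives $L_\lambda(\nu_n,0)\le1/m$, and $L_\lambda\le1/\lambda$ always holds. Use these three bounds in (15) on $(m^\alpha,1)$, $(0,m^\alpha)$ and $(1,\infty)$, respectively. We get
$$J(\nu_n,0)\le\alpha\Gamma_n\log(1/m)+\alpha+1/s .$$
Together with (17), this yields
$$J(\nu_n,0)\,\big[(\nu_n*\gamma_\sigma)(S_0)\big]^t=O\big((n^2e^{-\kappa n^2}+m^t)\,e^{tnR/\sigma^2}\big)\longrightarrow0.\qquad∎$$

***Proof of Theorem 2.*** Let $(\beta_j,\sigma_j)_{j\ge1}$ list the rational pairs with $\beta_j>1$ and $0<\sigma_j<\sigma_*(\alpha,\beta_j)$, each infinitely often. By Lemma 3, choose probability measures $q_j$ such that
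$$J_j\,\rho_j^{1-1/\beta_j}\le8^{-j},\qquad\text{where }J_j=J(q_j,0)\ge1,\quad\rho_j=(q_j*\gamma_{\sigma_j})(S_0)>0.$$

Let $\tilde q_j$ and $S_j$ be the translates of $q_j$ and $S_0$ by a point $x_j$ of the first axis. Choose these points inductively so that $(\tilde q_i*\gamma_{\sigma_j})(S_j)\le\rho_j$ for all $i,j$. This is possible because each step adds finitely many conditions, all of which hold when the new point is far enough away. Set $q=\sum_j2^{-j}\tilde q_j$. Then
$$(q*\gamma_{\sigma_j})(S_j)\le\rho_j,\qquad J(q,x_j)\le2^jJ_j .$$
Let $\zeta=1-e^{-s\varepsilon}$, $c_j=\zeta4^{-j}/J_j$ and $c=\sum_jc_j\le\zeta$. Define
$$p=(1-c)\,q+\sum_jc_j\delta_{x_j}.$$

We first check the two kernel divergences. With $w_j=\Sigma_q^{-s/2}\varphi(x_j)$, the factorization (2) holds for
$$T=(1-c)\Sigma_q^{1/\alpha}+\sum_jc_jw_jw_j^* .$$
By the triangle inequality, $\|T\|_\alpha\le1+\sum_jc_jJ(q,x_j)\le1+\zeta\le e^{s\varepsilon}$. Hence $D_\alpha(\Sigma_p\|\Sigma_q)\le\varepsilon$. In the other direction, $q\le p/(1-\zeta)=e^{s\varepsilon}p$, so $D_\alpha(\Sigma_q\|\Sigma_p)\le D_\alpha(q\|p)\le\varepsilon$.

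Now let $0<\sigma<\sigma_*(\alpha,\beta)$. By Definition 1 and Proposition 1, the list contains a pair $(\beta',\sigma')$ with $\beta'\le\beta$ and $\sigma'\ge\sigma$. Consider the infinitely many indices $j$ at which it occurs. The one-dimensional Gaussian densities satisfy $\gamma_\sigma\le(\sigma'/\sigma)\gamma_{\sigma'}$, so
$$\big[(q*\gamma_\sigma)(S_j)\big]^t\le\frac{\sigma'}\sigma\,\rho_j^{1-1/\beta'}\le\frac{\sigma'}\sigma\,\frac{8^{-j}}{J_j},\qquad(p*\gamma_\sigma)(S_j)\ge c_j\gamma_\sigma(S_0).$$
The ratio in (6) is therefore at least $2^j\zeta\,\gamma_\sigma(S_0)\,\sigma/\sigma'$, which is unbounded. The last assertion follows from Hölder's inequality, which gives $P(S)\le(e^{D_\beta(P\|Q)}Q(S))^t$ for any two laws $P,Q$. ∎

### B.4 Proof of Corollary 1

Part 2 is contained in Theorem 2. In part 1 we necessarily have $\beta\le\alpha$. If $\sigma\ge1/2$, then (4), classical data processing and monotonicity in the order give $\mathcal E_{\alpha,\beta,\sigma}(\varepsilon)\le\varepsilon$.

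Suppose that $\sigma_*(\alpha,\beta)<\sigma<1/2$. Finiteness follows from Theorem 1. For the limit, let $p,q$ be admissible in the definition of $\mathcal E_{\alpha,\beta,\sigma}(\varepsilon)$, with $\varepsilon\le1$. By (4) and Pinsker's inequality, $\|(p-q)*\gamma_{1/2}\|_{L^1}\le\sqrt{2\varepsilon}$.

The Fourier transform of $\gamma_{1/2}$ has no zeros. By Wiener's Tauberian theorem, for each $\eta>0$ there is $w\in L^1$ with $\|\gamma_\sigma-w*\gamma_{1/2}\|_{L^1}\le\eta$. Hence
$$\|(p-q)*\gamma_\sigma\|_{L^1}\le2\eta+\|w\|_{L^1}\sqrt{2\varepsilon}.$$
So the likelihood ratio $\ell=d(p*\gamma_\sigma)/d(q*\gamma_\sigma)$ satisfies $\|\ell-1\|_{L^1(q*\gamma_\sigma)}\to0$ as $\varepsilon\to0$, uniformly in $p,q$.

By Proposition 1, choose $\beta'\in(\beta,\alpha)$ with $\sigma>\sigma_*(\alpha,\beta')$. Theorem 1 bounds $\ell$ uniformly in $L^{\beta'}(q*\gamma_\sigma)$. By Hölder's inequality, $\|\ell-1\|_{L^\beta(q*\gamma_\sigma)}\to0$ uniformly. Thus $\mathcal E_{\alpha,\beta,\sigma}(\varepsilon)\to0$. ∎

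## C Proofs of Section 4

We use one further inequality. Let $f$ be a unit vector in the RKHS of any kernel with unit diagonal, and let $\lambda\ge0$. Whenever the divergence is finite, bounding the operator norm in (1) or (2) by the Schatten norm and applying Jensen's inequality gives
$$\int|f|^2dp\le e^{sD_{\alpha,\lambda}(\Sigma_p\|\Sigma_q)}\langle f,(\Sigma_q+\lambda)^sf\rangle\le e^{sD_{\alpha,\lambda}(\Sigma_p\|\Sigma_q)}\Big(\int|f|^2dq+\lambda\Big)^s. \tag{19}$$

***Proof of Corollary 2.*** Part 1 holds because RDP is preserved by postprocessing and implies KRDP.

For part 2, take a mechanism on two adjacent databases whose output laws are the pair of Theorem 2, translated so that a chosen slab $S$ becomes $\{|x_1|\le h\}$. Translation does not change the KRD. The RKHS of $k'$ contains a unit vector $f$ with $f(0)=0$ and $f(1)^2=1-k'(0,1)^2>0$. By (19) at order $\beta$, the divergence $D'$ between the postprocessed outputs satisfies
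$$e^{tD'}\ge|f(1)|^{2/\beta}\,\frac{(p*\gamma_\sigma)(S)}{(q*\gamma_\sigma)(S)^t}.$$
By (6), this is unbounded as $S$ varies. ∎

***Proof of Corollary 3.*** The first assertion follows from Corollary 1 and Proposition 3 of Mironov (2017), which states that $(\beta,c)$-RDP implies $(c+\log(1/\delta)/(\beta-1),\delta)$-DP.

Now let $\beta>\beta_*$, so that $\sigma<\sigma_*(\alpha,\beta)$. Suppose that the guarantee held for $P=p*\gamma_\sigma$ and $Q=q*\gamma_\sigma$. For a slab $S$, take $\delta=Q(S)^t$. Then
$$P(S)\le e^c\delta^{-1/(\beta-1)}Q(S)+\delta=(e^c+1)\,Q(S)^t,$$
which contradicts (6). ∎

***Proof of Proposition 2.*** The quotient of the two kernels is the RBF kernel $\exp(-(1-L^{-3})(x-x')^2/2h^2)$.

By (7), rescaled to bandwidth $h$, we have $\int|f|^2dx\le\sqrt{2\pi}\,h\|f\|^2$. Hence the operator norms of $\Sigma_p$ and $\Sigma_q$ are at most $\sqrt{2\pi}\,h/L$. Since $\operatorname{tr}\Sigma_p=1$, we have $\|\Sigma_p\|_\alpha\le\|\Sigma_p\|^s$, and likewise for $q$. By (1), both regularized divergences are at most $\log(\sqrt{2\pi}\,h/(\lambda L))$. This proves item 1.

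Item 2 holds because the distance between the supports tends to infinity. For item 3, apply (19) to the pushforward measures with $f=\varphi(\sqrt L)$. The integral of $|f|^2$ tends to $1$ under $g_\#p$ and to $0$ under $g_\#q$. ∎
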